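\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}\quad}{\hfill$\Box$\vskip 12pt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MA}{\textsc{MaxAgree}}

\begin{document}

\title{A Note on the Degree Needed to Remove Weights\\ from Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \MA{} version of correlation clustering, the vertices of a signed graph are divided into any number of clusters, with a reward for each positive edge inside a cluster and each negative edge between clusters. Tan proved that unweighted instances are as hard to approximate as weighted ones, up to an arbitrarily small loss $\epsilon$. We determine, up to logarithmic factors, how sparse these unweighted instances can be. Let $\alpha$ be the best approximation ratio for weighted graphs, and $\alpha_d$ the best ratio for unweighted graphs of maximum degree $d$. Assuming the Unique Games Conjecture and $\mathcal{NP}\neq\mathcal{RP}$, we show that for an absolute constant $C$ and all large $d$,
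$$\frac{1}{d\log^C d}\;\le\;\alpha_d-\alpha\;\le\;\frac{C\log^2 d}{d}.$$
Thus degree $\widetilde\Theta(1/\epsilon)$ is necessary and sufficient for loss $\epsilon$, whereas the usual sampling analysis asks for degree $\widetilde O(1/\epsilon^2)$. The proofs need neither the value of $\alpha$ nor the optimal rounding scheme, both of which are unknown. The unbounded number of clusters is handled by a new dimension-free inequality for Gaussian noise.
\end{abstract}

\section{Introduction}

Correlation clustering, introduced by Bansal, Blum and Chawla \cite{BBC}, asks for a partition that respects pairwise judgments of similarity and dissimilarity. The number of clusters is not prescribed. For the maximization version \MA{} on general weighted graphs, Charikar, Guruswami and Wirth \cite{CGW} obtained the ratio $0.7664$, Swamy \cite{Swamy} obtained $0.7666$, and Garc\'ia-Soriano and Miyauchi \cite{GM} recently obtained $0.7818$.\footnote{Our ratios are at most 1. Taking reciprocals, as in \cite{Tan}, changes the loss $\epsilon$ by a constant factor.} On the hardness side, \cite{CGW} gave the bounds $79/80$ with weights and $115/116$ without. Tan \cite{Tan} showed that weights make no difference, by making many copies of each vertex (a \emph{roll}) and rounding the weights at random. Under the Unique Games Conjecture (UGC) \cite{Khot}, a proof of which has been announced in \cite{OpenAI}, the threshold is at most $0.802$ \cite{GM}.

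The degrees in Tan's graphs grow polynomially with the input. Sampling edges as in Trevisan \cite{Tre} brings the degree down to a constant $d$ at a loss of $\widetilde O(1/\sqrt d)$. We know of no better bound for \MA, and of no earlier proof that any loss is necessary.

The closest work concerns \textsc{Max-Cut}. Feige, Karpinski and Langberg \cite{FKL} beat the Goemans--Williamson ratio on bounded degree graphs by local improvement. Hsieh and Kothari \cite{HK} gained $\Omega(1/(d^2\log d))$ by moving only vertices near the hyperplane. Buhai et al.\ \cite{Buhai} gained $\Omega(1/(d\log d))$ and proved hardness beyond $O(\log^2 d/d)$; their results also cover \MA{} with two clusters. Gains over threshold rounding for other Boolean constraints appear in \cite{GHLMM,Ghosh}.

In this paper we prove that the loss for \MA{} itself is $\widetilde\Theta(1/d)$. There are three obstacles that do not arise for \textsc{Max-Cut}. First, the optimal rounding scheme is unknown, so we derive all that we need about it from its optimality. Second, the fluctuations caused by the positive and the negative neighbors of a vertex may cancel. Lemma~\ref{cancel} prevents this at a suitable Hermite degree. Third, a nearly optimal clustering may have very many small clusters, each of which could profit from sampling errors. Lemma~\ref{key} is the inequality that bounds their total profit. We do not determine the exact power of the logarithm. The result whose limits we study is the following.

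\begin{theorem}\label{tan}{\bf(\cite{Tan})}
If unweighted \MA{} has a polynomial time algorithm with constant ratio $a$, then for every $\epsilon>0$ weighted \MA{} has a randomized one with ratio $a-\epsilon$.
\end{theorem}

\section{Definitions and Notations}

Unweighted graphs are simple, and $s_{uv}\in\{+1,-1\}$ is the sign of the edge $uv$. The \emph{value} of a clustering is the fraction of the edge weight that agrees with it. The degree bound $d$ is large and fixed. The letters $c,C$ denote positive constants independent of $d$, which may change from line to line.

\begin{definition}{\rm(Bounded degree threshold)}
Let $\alpha_d$ be the supremum of the ratios achieved in expectation by randomized polynomial time algorithms for \MA{} on unweighted graphs of maximum degree at most $d$.
\end{definition}

We give $\R^m$ the standard Gaussian measure and finite sets the uniform measure. We write $f^{=k}$ for the Hermite component of degree $k$ and $T_tf=\sum_kt^kf^{=k}$ for the noise operator. On $[d]^L$, the operator $T_t$ keeps each coordinate with probability $t$ and otherwise resamples it, and $\Inf_j(f)=\E\,\mathrm{Var}_{x_j}f$. Let $\Delta_k$ be the probability simplex with vertices $e_1,\dots,e_k$, and put $\phi(y)=y(1-y)$.

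\begin{definition}{\rm(Gaussian threshold)}
A \emph{partition} is a measurable map $F:\R^m\to\Delta_k$, for any finite $m$ and $k$. It is \emph{integral} if its values are vertices. Put $P_F(t)=\sum_i\ip{F_i}{T_tF_i}$. Let $\mathcal P$ be the convex hull of all the functions $P_F$, and
$$\alpha=\sup_{P\in\mathcal P}\ \min\Big\{1-P(0),\ \inf_{0<t\le1}P(t)/t\Big\}.$$
\end{definition}

Each $P\in\mathcal P$ is a power series with nonnegative coefficients of sum at most 1. So it is increasing and convex on $[0,1]$, and $1-P(t)\ge(1-P(0))(1-t)$.

To round unit vectors $y_v$, multiply them by one standard Gaussian matrix to get $g_v\in\R^m$, and draw the cluster of $v$ from $F(g_v)$. Then $u$ and $v$ are joined with probability $P_F(\ip{y_u}{y_v})$. Applied to the relaxation of \cite{CGW}, this achieves every ratio below $\alpha$ on weighted graphs. Three vectors with inner products $1/\sqrt2,1/\sqrt2,0$ give $2P(1/\sqrt2)+1-P(0)\le2$, so $\alpha\le2/(1+\sqrt2)<0.83$.

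The next construction is a sparse version of Tan's roll, with the edges sampled as in \cite{Tre}.

\begin{definition}\label{roll}{\rm(Sparse roll)}
Let $B,J$ be symmetric stochastic matrices on a finite set $\Omega$, and let $\lambda>0$. Take $N=8d^2$ copies of each point, giving $n=N|\Omega|$ vertices. Draw $M=nd/8$ independent edges as follows. The sign is $+$ with probability $1/(1+\lambda)$ and $-$ otherwise. Choose a uniform $x\in\Omega$, and move to $x'$ by $B$ if the sign is $+$ and by $J$ otherwise. Join independent uniform copies of $x$ and $x'$. Finally, delete all loops, all repeated pairs, and all edges at vertices that meet more than $d$ samples.
\end{definition}

A \emph{unique game} is a loopless multigraph with a permutation $\pi_{uw}=\pi_{wu}^{-1}$ of $[L]$ on each edge. Its value is the largest fraction of edges with $\ell(w)=\pi_{uw}(\ell(u))$, over labelings $\ell$. The UGC says that for every $\zeta>0$ there is an $L$ for which it is $\mathcal{NP}$-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. We also use three known facts.

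\begin{itemize}
\item[(F1)] \emph{Hypercontractivity} \cite{OD}. We have $\ip f{T_tf}\le\|f\|_{1+t}^2$, and $\|f^{=k}\|_p\le p^{k/2}\|f^{=k}\|_2$ for $p\ge2$.
\item[(F2)] \emph{Noise sensitivity} \cite{KO}. For $0\le t\le1$, a set of Gaussian measure $\mu$ contains exactly one of two $t$-correlated points with probability at least $c\mu(1-\mu)\sqrt{1-t}$.
\item[(F3)] \emph{Invariance} \cite{MOO,IM}. Fix a finite probability space, an integer $k$ and $\eta>0$. Let $p_1,\dots,p_k$ be functions on a power of this space, written as multilinear polynomials in orthonormal bases of the factors. Suppose that $\|p_i^{\ge D}\|_2\le(1-\eta)^D$ for all $D\ge0$ and that all influences are at most $\tau$. Then replacing the nonconstant basis functions by independent standard Gaussians changes $\E\,\Theta(p_1,\dots,p_k)$ by $o(1)$ as $\tau\to0$, uniformly over the $p_i$ and over 1-Lipschitz $\Theta$.
\end{itemize}

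\section{Main Theorems}

We first reduce $\alpha$ to a single quadratic problem. This use of duality follows O'Donnell and Wu \cite{OW}; see also Raghavendra \cite{Rag}.

\begin{lemma}\label{dual}
There are $\rho\in(0,1)$ and $\lambda>0$ such that every $P\in\mathcal P$ satisfies $P(\rho)+\lambda(1-P(0))\le\alpha(\rho+\lambda)$.
\end{lemma}
\begin{proof}
The pairs $(P(t)-\alpha t,\ 1-P(0)-\alpha)$ form a convex subset of $C[0,1]\times\R$. By the definition of $\alpha$, it misses the open cone of strictly positive pairs. Separation gives a measure $\nu\ge0$ and a number $\lambda\ge0$, not both zero, with
$$\int(P(t)-\alpha t)\,d\nu+\lambda(1-P(0)-\alpha)\le0\qquad(P\in\mathcal P).$$
Taking $P\equiv1/k$ for large $k$ shows that $\nu\ne0$. Normalize $\nu$ to mass 1 and let $\rho$ be its mean. Jensen's inequality gives the stated bound. Now $P\equiv1$ shows $\lambda>0$, and $P\equiv1/k$ shows $\rho>0$. An integral partition into many equal parts shows $\rho<1$.
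\end{proof}

Fix such $\rho$ and $\lambda$, and write $T=T_\rho$ and $Q^*=\alpha(\rho+\lambda)-\lambda$. For a partition $F$ with means $\mu_i=\E F_i$, define
\begin{align*}
Q(F)&=\sum_i\big(\ip{F_i}{TF_i}-\lambda\mu_i^2\big),&
\delta(F)&=Q^*-Q(F),\\
\Gamma(F)&=\sum_i\ip{\phi(F_i)}{T\phi(F_i)},&
\Psi(F)&=\sum_i\E\big[\phi(F_i)\sqrt{TF_i+\mu_i}\,\big].
\end{align*}
Lemma~\ref{dual} says that $\delta(F)\ge0$. Note that $\Gamma(F)\ge\sum_i(\E\phi(F_i))^2$. Since $P_F'\le C$ on $[0,\rho]$, we also have
\begin{equation}\label{smooth}
\delta(T_tF)\le\delta(F)+C(1-t)\qquad(0\le t\le1).
\end{equation}

The next lemma says that a nearly optimal partition has little undecided mass, and little mass that is weakly attached to its own part.

\begin{lemma}\label{growth}
Every partition $F$ satisfies
\begin{itemize}
\item[(a)] $\Gamma(F)\le C\delta(F)$;
\item[(b)] $\sum_i\E[F_i\,\mathbf 1(TF_i\le\kappa)]\le C(\kappa+\sqrt{\delta(F)})$ for every $\kappa>0$.
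\end{itemize}
\end{lemma}
\begin{proof}
(a) With one new Gaussian coordinate $z_i$ for each part, put
$$F'(x,z)=F(x)+\tfrac12\sum_i\mathrm{sgn}(z_i)F_i(x)(e_i-F(x)).$$
This is a partition with the same means as $F$. The displayed terms are mutually orthogonal for the positive semidefinite form $\ip{\cdot}{T\cdot}$. Keeping only the $i$th coordinate of the $i$th summand gives
$$Q^*\ge Q(F')\ge Q(F)+\tfrac14\ip{\mathrm{sgn}}{T\,\mathrm{sgn}}\,\Gamma(F).$$

(b) There is a fixed partition $H$ with $Q(H)>0$. Indeed, take as one part a half-line $\{z>a\}$ with $a>\sqrt{\lambda/\rho}$. If its measure is $\mu$, its degree one component shows that it contributes at least $(\rho a^2-\lambda)\mu^2>0$. Share every other point equally among $k$ further parts. These contribute at least $-\lambda/k$, and we take $k$ large.

Let $h_i=F_i\mathbf 1(TF_i\le\kappa)$, $h=\sum_ih_i$ and $b=\E h$. Form the partition with parts $F_i(x)-h_i(x)$ and $h(x)H_j(z)$. The old parts lose at most $2\sum_i\ip{h_i}{TF_i}\le2\kappa b$. The new parts contribute $\ip h{Th}P_H(\rho)-\lambda b^2P_H(0)\ge b^2Q(H)$. Hence $b^2Q(H)\le\delta(F)+2\kappa b$, which proves (b).
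\end{proof}

We come to the inequality on which the hardness result rests.

\begin{lemma}\label{key}
Let $h\ge0$ and $f$ be bounded measurable functions on $\R^m$, with $\inf f>0$. Then
$$\Big(\E\big[h\sqrt{T(f^2)}\,\big]\Big)^2\le\ip h{Th}\cdot\E\Big[\frac{f^3}{Tf}\Big].$$
\end{lemma}
\begin{proof}
By taking limits we may assume $\inf h>0$. Put $r=\sqrt\rho$. Call a positive function $w$, bounded away from $0$ and $\infty$, \emph{admissible} if $\ip{wg}{T(wg)}\le\E[wg^2]$ for all $g\in L^2$. This says that the operator $g\mapsto T_r(\sqrt w\,g)$ has norm at most 1. Passing to the adjoint, it is equivalent to
\begin{equation}\label{adjoint}
\E[w\,(T_r\psi)^2]\le\E[\psi^2]\qquad\text{for all }\psi\in L^2.
\end{equation}
(Conditions of this type are the trace inequalities of potential theory \cite{MV}.)

The function $\omega=h/Th$ is admissible by the Schur test. Indeed, for $\rho$-correlated $X,X'$ and any $u$, Cauchy--Schwarz gives
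$$\E[u(X)u(X')]\le\E[u(X)^2h(X')/h(X)]=\E[u^2/\omega].$$

Put $W=T\omega$. Let $(X,U)$ and $(X',U')$ be $\rho$-correlated standard Gaussians in $\R^{2m}$. Set $Z=\rho X+\sqrt{1-\rho^2}\,U$, define $Z'$ likewise, and let
$$\Lambda(g)=\E[\omega(X)g(Z)\,\omega(X')g(Z')].$$
This is the quadratic form of $T\otimes T$ at the function $\omega(X)g(Z)$ of $(X,U)$. We have $T\otimes T\preceq T\otimes I$. Using the admissibility of $\omega$ for each fixed $U$, we get
\begin{equation}\label{square}
\Lambda(g)\le\E[\omega(X)g(Z)^2]=\E[Wg^2].
\end{equation}
Conditioning on $Z$ is an orthogonal projection, and by rotation invariance it commutes with $T\otimes T$. It sends $\omega(X)g(Z)$ to $W(Z)g(Z)$. Thus $\ip{Wg}{T(Wg)}\le\Lambda(g)$, and (\ref{square}) shows that $W$ is admissible too.

Next define $\psi(y)=\E[\omega(ry+V_1)f(ry+V_2)]$, where $(V_1,V_2)$ is a centered Gaussian vector with the positive definite covariance
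$$(1-\rho)\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}\otimes I_m .$$
We claim that
\begin{equation}\label{two}
T_r\psi=W\cdot Tf\qquad\text{and}\qquad\E[\psi^2]=\Lambda(f).
\end{equation}
For the first identity, let $y$ have mean $rx$ and covariance $(1-\rho)I_m$. The two arguments in $\psi$ then have mean $\rho x$, variance $1-\rho^2$ in each coordinate, and covariance zero. So they are independent noisy copies of $x$. For the second, take a standard Gaussian $y$ and two independent copies of $(V_1,V_2)$. The four arguments are standard Gaussians, with correlation $\rho^2$ within each copy and $\rho$ across copies. This is the law of the two pairs $(X,Z')$ and $(X',Z)$.

Combining (\ref{adjoint}) for $W$ with (\ref{two}) and (\ref{square}) gives $\E[W^3(Tf)^2]\le\E[Wf^2]$. By H\"older's inequality,
$$\E[Wf^2]\le\E[f^3/Tf]^{2/3}\,\E[W^3(Tf)^2]^{1/3},$$
and therefore $\E[Wf^2]\le\E[f^3/Tf]$. Finally $h^2=(h\,Th)\,\omega$, so Cauchy--Schwarz bounds the left side of the lemma by $\ip h{Th}\,\E[\omega\,T(f^2)]=\ip h{Th}\,\E[Wf^2]$.
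\end{proof}

\noindent{\bf Intuition Behind the Proof of Hardness.} {\em Tan's union bound controls the sampling error of all clusterings equally well. At degree $d$ this cannot give less than $1/\sqrt d$. However, there are very few clusterings that keep all copies of each point together, and their errors are negligible. A clustering can profit from the sample only by splitting copies, and its profit turns out to be about $\Psi/\sqrt d$. Lemmas~\ref{growth} and~\ref{key} show that splitting costs about $\Psi^2$, however many clusters are involved. The net profit is then about $1/d$.}
\vspace{0.5em}

We define $Q,\Gamma,\Psi$ for maps $[d]^L\to\Delta_d$ by the same formulas as before.

\begin{lemma}\label{profit}
There is $c_0>0$ with the following property. Let $\varepsilon=C_1\sqrt{\log d/d}$ for any constant $C_1$. Then every partition with at most $d$ parts satisfies
\begin{equation}\label{star}
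Q(F)+c_0\Gamma(F)+2\varepsilon\Psi(F)\le Q^*+O(\log^2d/d).
\end{equation}
Moreover, there are $\eta,\tau>0$, independent of $L$, such that (\ref{star}) holds for every $a:[d]^L\to\Delta_d$ with $\Inf_j(T_{1-\eta}a_i)\le\tau$ for all $i,j$.
\end{lemma}
\begin{proof}
Write $\phi_i=\phi(F_i)$, $\delta=\delta(F)$ and $\Gamma=\Gamma(F)$. Since $F_i=F_i^2+\phi_i$,
$$\Psi(F)\le\sum_i\E\big[\phi_i\sqrt{T(F_i^2)}\,\big]+\sum_i\E\big[\phi_i\sqrt{T\phi_i}\,\big]+\sum_i\sqrt{\mu_i}\,\E\phi_i .$$
Each of the last two sums is at most $\sqrt\Gamma$ by Cauchy--Schwarz, because $\sum_i\phi_i\le1$ and $\sum_i\mu_i=1$. For the first sum, apply Lemma~\ref{key} with $h=\phi_i$ and $f=F_i+\kappa$, where $\kappa=d^{-1/2}$. By Cauchy--Schwarz over $i$, its square is at most $\Gamma$ times
$$\sum_i\E\frac{(F_i+\kappa)^3}{TF_i+\kappa}\le4d\kappa^2+4\sum_i\E\frac{F_i}{TF_i+\kappa}\le C(\log d+\sqrt{\delta d}).$$
The last step splits the range of $TF_i$ at $\kappa,2\kappa,4\kappa,\dots$ and uses Lemma~\ref{growth}(b) on each piece. By Lemma~\ref{growth}(a), $\Psi(F)^2\le C\delta(\log d+\sqrt{\delta d})$, and we can choose $c_0$ so that $c_0\Gamma\le\delta/2$. Writing $\delta=y\log^2d/d$, the left side of (\ref{star}) is at most
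$$Q^*+\frac{\log^2d}{d}\Big(-\frac y2+C\sqrt{y(1+\sqrt y)}\Big).$$
The bracket is bounded above for $y\ge0$, which proves (\ref{star}).

For the second statement, $d$ is fixed. We show that passing from $a$ to a Gaussian partition decreases $Q,\Gamma,\Psi$ by arbitrarily little. Put $a'=T_{1-\eta}a$. We have $\|T-TT_{1-\eta}\|\le C\eta$, and $\phi(a'_i)\ge T_{1-\eta}\phi(a_i)$ by concavity. So $Q(a')\ge Q(a)-o(1)$ and $\Gamma(a')\ge\Gamma(a)-o(1)$ as $\eta\to0$. Let $u_i=\sqrt{Ta_i+\E a_i}$. The values of $Ta_i$ at $(1-\eta)$-correlated points differ by $O(\sqrt\eta)$ in $L^2$. Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, both $T_{1-\eta}u_i$ and $\sqrt{Ta'_i+\E a_i}$ are within $o(1)$ of $u_i$ in $L^1$. Hence $\Psi(a')\ge\Psi(a)-o(1)$ as well.

Now fix $\eta$ and apply (F3) to $(a'(x),a'(x'),Ta'(x))$, on the product space of $\rho$-correlated pairs $(x,x')$. Its Gaussian version is $(\tilde a(X),\tilde a(X'),T\tilde a(X))$, where $\tilde a$ is the polynomial of $a'$ and $X,X'$ are $\rho$-correlated. Let $F$ be the nearest point of $\Delta_d$ to $\tilde a$. Taking $\Theta$ to be the distance to $\Delta_d$ gives $\|F-\tilde a\|_1=o(1)$ as $\tau\to0$, and so $\|TF-T\tilde a\|_1=o(1)$. Thus the original triple and $(F(X),F(X'),TF(X))$ agree up to $o(1)$ on all 1-Lipschitz tests. Both take values in a fixed compact set, so their values of $Q,\Gamma,\Psi$ differ by $o(1)$.
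\end{proof}

Our next lemma replaces the union bound of \cite{Tan}. Given $B,J$ as in Definition~\ref{roll} and $f:\Omega\to\Delta_d$, put $K=B+J$ and
\begin{align*}
q(f)&=\sum_i\ip{f_i}{(B-\lambda J)f_i},\\
R(f)&=\sum_i\E\big[\phi(f_i)\sqrt{Kf_i}\,\big]+\Big(\sum_i\ip{\phi(f_i)}{K\phi(f_i)}\Big)^{1/2}.
\end{align*}

\begin{lemma}\label{sample}
Let $\varepsilon=C_1\sqrt{\log d/d}$ for a large enough constant $C_1$. With probability at least $0.9$, the optimal value $\mathrm{opt}$ of the sparse roll satisfies
$$\max_{f\ \mathrm{integral}}q(f)-\frac Cd\;\le\;(1+\lambda)\,\mathrm{opt}-\lambda\;\le\;\max_f\big(q(f)+\varepsilon R(f)\big)+\frac{C\log d}d.$$
\end{lemma}
\begin{proof}
A given sample is a loop with probability at most $1/N$, and is repeated with probability at most $2M/(nN)=O(1/d)$. Each vertex meets at most $d/4$ samples in expectation, so the sample is deleted for high degree with probability $e^{-\Omega(d)}$. Thus with probability $0.99$ the deletions change all values by $O(1/d)$, and we may work with all $M$ samples. Merging clusters at random into $d$ groups loses at most $1/d$ in expectation. So it suffices to consider clusterings $V_1,\dots,V_d$.

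Let $f_i(x)$ be the fraction of the copies of $x$ that lie in $V_i$. A sample $(u,v)$ with sign $s$ earns $\mathbf 1(s=-1)+s\sum_i\mathbf 1_{V_i}(u)\mathbf 1_{V_i}(v)$, which has mean $(\lambda+q(f))/(1+\lambda)$. Let $S_i$ consist of all copies of the points with $f_i>1/2$, and put $\xi_i=\mathbf 1_{V_i}-\mathbf 1_{S_i}$. Then $\mathbf 1_{S_i}\le2f_i$ and $\sum_i|\xi_i|\le2$. The mean of $|\xi_i|$ over the copies of $x$ is at most $2\phi(f_i(x))$. The $S_i$ are disjoint, so there are at most $(d+1)^{|\Omega|}$ families $S=(S_i)$. We expand the earnings in powers of $\xi$ and bound the deviation of each term from its mean.

\emph{Constant term.} By Hoeffding's inequality, its sample average deviates by more than $1/d$ with probability at most $2e^{-2d|\Omega|}$. This allows a union bound over $S$. It also proves the lower bound in the lemma, since $\xi=0$ for integral $f$.

\emph{Linear term.} Its total deviation is $\sum_{w,i}\xi_i(w)D_S(w,i)$, where $D_S(w,i)$ is the centered sum over the samples of
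$$s\big(\mathbf 1(u=w)\mathbf 1_{S_i}(v)+\mathbf 1(v=w)\mathbf 1_{S_i}(u)\big).$$
This sum has bounded terms and variance at most $d\,(K\mathbf 1_{S_i})(w)$. By Bernstein's inequality, for large $C$ each of the $nd$ terms of
$$X_S=\sum_{w,i}\Big(|D_S(w,i)|-C\sqrt{d\log d\,(K\mathbf 1_{S_i})(w)}-C\log d\Big)_+$$
has mean at most $1/d$. Changing one sample changes $X_S$ by at most 4. McDiarmid's inequality gives $\Pr[X_S>2n]\le e^{-n/d}=e^{-8d|\Omega|}$, which again allows a union bound over $S$. After division by $M$, the deviation for every clustering is then at most
$$C\sqrt{\log d/d}\,\sum_i\E\big[\phi(f_i)\sqrt{Kf_i}\,\big]+C\log d/d.$$

\emph{Quadratic term.} The variable $s\sum_i\xi_i(u)\xi_i(v)$ is bounded by 2. Its second moment is at most $8b$, where $b=\sum_i\ip{\phi(f_i)}{K\phi(f_i)}$. By Bernstein's inequality its average deviates by more than $C(\sqrt{b\log d/d}+\log d/d)$ with probability at most $d^{-2n}$. A union bound over the $d^n$ clusterings completes the proof.
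\end{proof}

We now apply the sparse roll to a long code reduction in the style of \cite{KKMO}.

\begin{lemma}\label{hard}
If the UGC holds and $\mathcal{NP}\ne\mathcal{RP}$, then $\alpha_d\le\alpha+C\log^2d/d$.
\end{lemma}
\begin{proof}
Take $\varepsilon$ from Lemma~\ref{sample} and $\eta,\tau$ from Lemma~\ref{profit}. Then take a unique game with $\zeta$ sufficiently small; $o(1)$ refers to $\zeta\to0$. Replace each vertex $u$ by $\deg u$ copies, and spread the weight of each edge evenly over the pairs of copies. This preserves the value and makes the random walk on the vertex set $U$ symmetric.

Let $\Omega=U\times[d]^L$. Let $A$ be the symmetric stochastic matrix that moves from $(u,x)$ along a random edge $uw$ to $(w,x')$, where $x'_{\pi_{uw}(j)}=x_j$. The operators $T_t$ act on the second component and commute with $A$. Output the sparse roll of
$$B=TA,\qquad J=T_0.$$
(If $\rho$ or $\lambda$ is irrational, use close rational values. Since $T_t$ is norm continuous at $t=\rho$, this changes $q$ and $R$ by at most $1/d$, uniformly over games.)

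If a labeling $\ell$ has value at least $1-\zeta$, put $(u,x)$ in cluster $x_{\ell(u)}$. This gives $q\ge\rho-\zeta-\lambda/d$. Suppose instead that the game has value at most $\zeta$. We will show that every $f:\Omega\to\Delta_d$ satisfies
\begin{equation}\label{sound}
q(f)+\varepsilon R(f)\le Q^*+O(\log^2d/d).
\end{equation}
By Lemma~\ref{sample}, $(1+\lambda)\,\mathrm{opt}$ is then at least $\rho+\lambda-O(1/d)$ in the first case and at most $\alpha(\rho+\lambda)+O(\log^2d/d)$ in the second. A better ratio than the one claimed would give $\mathcal{NP}\subseteq\mathcal{BPP}$, and hence $\mathcal{NP}=\mathcal{RP}$.

\emph{Removing influential coordinates.} Write $f_u=f(u,\cdot)$. Let $I_u$ be the set of $j$ such that $\Inf_j(T_{1-\eta}f_{u,i})>\tau$ for some $i$. Then $|I_u|\le1/(\eta\tau)$. Let $\Pi$ be the orthogonal projection that averages over the coordinates in $I_u$, separately for each $u$. For any $h:\Omega\to[-1,1]$, convexity of influences gives
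$$\|(I-\Pi)Bh\|_2^2\le\E_{uw}\sum_{j\in I_u}\Inf_{\pi_{uw}(j)}(Th_w)\le\frac{C\zeta}{\eta\tau}=o(1).$$
For the second inequality, note that $\sum_j\Inf_j(Th_w)\le C'$ for a constant $C'$. Let each vertex $u$ toss a coin. On heads it takes a uniform label in $I_u$, and on tails it takes label $j$ with probability $\Inf_j(Th_u)/C'$. In all remaining cases the label is arbitrary. The expected value of this labeling is at least $\eta\tau/(4C')$ times the middle expression, and it is at most $\zeta$.

For $h:\Omega\to[0,1]$, apply this bound to $h'=B(I-\Pi)h$. We get $\|h'\|_2^2=\ip h{(I-\Pi)Bh'}=o(1)$. So $Bh$, $B\Pi h$ and $\Pi B\Pi h$ all agree up to $o(1)$ in $L^2$. Also $J=J\Pi=\Pi J$.

Put $g=\Pi f$. Then $q(f)=q(g)+o(1)$. In $R(f)$ we may replace $K$ by $\Pi K\Pi$, use $\Pi\phi(f_i)\le\phi(g_i)$, and then restore $K$. This gives $R(f)\le R(g)+o(1)$. Every $g_u$ meets the influence condition of Lemma~\ref{profit}.

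\emph{Comparing neighbors.} For a random edge $uw$, let $a=g_u$. Let $b$ be $g_w$ transported to the coordinates of $u$, and put $h=(a+b)/2$. Lemma~\ref{profit} applies to both $a$ and $h$. Since $T$ is positive semidefinite, $\ip{a_i}{Tb_i}$ is at most $\ip{h_i}{Th_i}$, which is at most the mean of $\ip{a_i}{Ta_i}$ and $\ip{b_i}{Tb_i}$. With the symmetry of $u,w$ and the convexity of the square, this gives
$$q(g)\le\E_{uw}Q(a)\qquad\text{and}\qquad q(g)\le\E_{uw}Q(h).$$

Since $K\preceq2T$, the second term of $R(g)$ is at most $(2\,\E_{uw}\Gamma(a))^{1/2}$. For the first term, use $(Bg_i)_u\le Ta_i+\E_{w|u}T|a_i-b_i|$ and Cauchy--Schwarz. This bounds it by
$$\E_{uw}\Psi(a)+\Big(\E_{uw}\sum_i\ip{\phi(a_i)}{T|a_i-b_i|}\Big)^{1/2}\le\E_{uw}\Psi(a)+\big(8\,\E_{uw}\Gamma(h)\big)^{1/2},$$
because $\phi(a_i)\le2\phi(h_i)$ and $|a_i-b_i|\le4\phi(h_i)$. Finally, $\varepsilon\sqrt{8y}\le c_0y/2+O(\varepsilon^2)$ for $y\ge0$. Therefore
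\begin{align*}
q(g)+\varepsilon R(g)\le{}&\tfrac12\E_{uw}[Q(a)+c_0\Gamma(a)+2\varepsilon\Psi(a)]\\
&+\tfrac12\E_{uw}[Q(h)+c_0\Gamma(h)]+O(\varepsilon^2),
\end{align*}
and Lemma~\ref{profit} gives (\ref{sound}).
\end{proof}

To show that no reduction can do much better, we give an algorithm. Any partition can be made integral by using one more Gaussian coordinate to draw a part from $F(x)$. This preserves $P_F(0)$ and does not decrease $P_F(t)$. So for every $\eta>0$ there is a finitely supported random integral partition $F$ whose function $P=\E_FP_F$ satisfies
\begin{equation}\label{mix}
P(t)\ge\alpha t-\eta\quad(0\le t\le1),\qquad1-P(0)\ge\alpha-\eta.
\end{equation}
By approximation in $L^2$, the parts may be taken to be finite unions of (possibly unbounded) rational boxes. This finite object depends only on $d$ and is built into the algorithm. We number the parts so that $\mu_1$ is the largest mean.

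\begin{lemma}\label{structure}
Put $\tau_0=\sqrt{(2-\rho)/(2+\rho)}$. There is a constant $k_0$ such that the following holds for every small $\theta>0$, if $\eta$ in (\ref{mix}) is small enough in terms of $\theta$.
\begin{itemize}
\item[(a)] We have $\E_F\delta(F)\le\theta^2$, and for $t\in[0,1]$,
\begin{align*}
P(t)&\ge\alpha t+c(t-\rho)^2-\theta^2,\\
1-P(t)&\ge\alpha(1-t)+ct(1-t)-\theta^2.
\end{align*}
\item[(b)] With probability at least $c$, the partition $F$ is \emph{regular}: $c\le\mu_1\le1-c$, and for every $j\ne1$ there is $k\in\{1,\dots,k_0\}$ with $\|(F_1-F_j)^{=k}\|_2\ge22\tau_0^k$.
\end{itemize}
\end{lemma}
\begin{proof}
Here $o(1)$ refers to $\eta\to0$. We have
$$0\le\E_F\delta(F)=(\alpha\rho-P(\rho))+\lambda(P(0)-1+\alpha).$$
Both brackets are at most $\eta$, so both are $o(1)$. Thus $P(t)-\alpha t$ is within $o(1)$ of its minimum at $t=\rho$. As $P''$ is bounded near $\rho$, we get $P'(\rho)=\alpha+o(1)$. Since $P''$ is increasing, Taylor's formula at $\rho$ gives $1-\alpha\le\rho^2P''(\rho)/2+o(1)$. So $P$ has a coefficient $p_l\ge c$ with $2\le l\le C$.

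Now $P(t)-p_lt^l$ is convex, and $t^l$ exceeds its tangent at $\rho$ by at least $\rho^{l-2}(t-\rho)^2$. This proves the first inequality in (a). The second follows from $P(t)\le P(0)+(1-P(0))t-p_l(t-t^l)$.

For (b), note that $P(\rho)-P(0)\ge p_l\rho^l\ge c$. So with constant probability $P_F(\rho)-P_F(0)\ge c$ and $\delta(F)\le\theta^2$. Fix such an $F$. By (F1), $P_F(\rho)\le\mu_1^{(1-\rho)/(1+\rho)}$, while $P_F(0)\ge\mu_1^2$. Hence $c\le\mu_1\le1-c$.

For $t=1-1/k_0$ and any $i$, Lemma~\ref{growth}(a) and (\ref{smooth}) give
$$\|F_i^{>k_0}\|_2^2\le2(\|F_i\|_2^2-\|T_tF_i\|_2^2)=2\,\E\phi(T_tF_i)\le C\sqrt{\theta^2+1/k_0}.$$
Suppose that $\psi=F_1-F_j$ has no suitable $k$. Whenever $F_1$ differs at two points, $\psi$ differs by at least 1. So (F2) shows that, for every $t\in(0,1)$,
$$c\sqrt{1-t}\le\sum_{k\ge1}(1-t^k)\|\psi^{=k}\|_2^2\le C(1-t)+C\sqrt{\theta^2+1/k_0}.$$
These constants do not depend on $k_0$. Choosing first $t$ close to 1 and then $k_0$ large gives a contradiction for all small $\theta$.
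\end{proof}

We use the following semidefinite relaxation, which has polynomial size for fixed $d$. There are unit vectors $y_v$, with $t_{uv}=\ip{y_u}{y_v}$. For each $v$ there is a probability distribution $\mathcal D_v$ on clusterings of the closed neighborhood of $v$, under which any two of its vertices $u,w$ share a cluster with probability $t_{uw}$. A positive edge contributes $t_{uv}$ to the objective and a negative edge contributes $1-t_{uv}$. As usual, we suppress arbitrarily small numerical errors.

\begin{lemma}\label{cancel}
Fix $v$, and let $u,w$ range over a set of neighbors with $t_{uv}<1$. Put $\sigma_u=\sqrt{1-t_{uv}^2}$, $\hat y_u=(y_u-t_{uv}y_v)/\sigma_u$ and $\tau_u=(1-t_{uv})/\sigma_u$. Then for every $k\ge1$ and all vectors $b_u$ in a Hilbert space,
$$\sum_{u,w}\ip{b_u}{b_w}\ip{\hat y_u}{\hat y_w}^k\ge\frac1d\Big\|\sum_u\tau_u^kb_u\Big\|^2.$$
\end{lemma}
\begin{proof}
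Write $\sim$ for sharing a cluster under $\mathcal D_v$. Then
$$\sigma_u\sigma_w\ip{\hat y_u}{\hat y_w}=\Pr[u\sim w\not\sim v]+\mathrm{Cov}(\mathbf 1_{u\sim v},\mathbf 1_{w\sim v}).$$
Both matrices on the right are positive semidefinite. By the Schur product theorem, dropping the second does not increase the left side of the lemma.

Draw $k$ independent clusterings from $\mathcal D_v$. Keep the vertices that are separated from $v$ in all of them, and group these by the common refinement. What remains of the left side is the expected sum, over the at most $d$ groups, of $\|\sum_{u\in\text{group}}\sigma_u^{-k}b_u\|^2$. Vertex $u$ is kept with probability $(1-t_{uv})^k$, so Cauchy--Schwarz and Jensen's inequality finish the proof.
\end{proof}

As in \cite{FKL,HK,Buhai}, the algorithm lets vertices near a boundary consult their neighbors. Since the boundaries are unknown, it detects these vertices by rounding twice with a little noise.

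\begin{lemma}\label{alg}
Unconditionally, $\alpha_d\ge\alpha+c/(d\log^{k_0}d)$.
\end{lemma}
\begin{proof}
Let $E$ be the edge set. If at most $|E|/10$ edges are negative, a single cluster has value at least $0.9$, which suffices. Otherwise solve the relaxation. Let $\theta$ be small, with its value chosen at the end, and let $\gamma\in(0,1)$ be a small constant. Call a positive edge \emph{good} if $\rho/2\le t_{uv}\le(1+\rho)/2$, and a negative edge good if $t_{uv}\le\theta$. All other edges are \emph{bad}.

Draw $F$ as in Lemma~\ref{structure}, and draw the Gaussian projections $g_v$ of the $y_v$. Put $g_v^\pm=\sqrt{1-\theta^2}\,g_v+\theta z_v^\pm$ with independent standard Gaussians $z_v^\pm$. Let $A_v=(F(g_v^+)+F(g_v^-))/2$. Let $D_v=(F(g_v^+)-F(g_v^-))/2$ if exactly one of $g_v^\pm$ lies in part 1, and $D_v=0$ otherwise. Set
$$Y_v=\sum_{u:\ uv\ \mathrm{good}}s_{uv}\ip{D_v}{A_u}.$$
Finally, draw the cluster of each $v$ independently from the probability vector $A_v+\gamma\,\mathrm{sgn}(Y_v)D_v$.

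Expand the expected number of agreements in powers of $\gamma$. The linear terms of the good edges sum to $\gamma\sum_v\E|Y_v|$. We first bound all the other terms.

\emph{The other terms.} Put $G=T_{\sqrt{1-\theta^2}}F$. Given $F$ and $g_v$, we have $D_v\ne0$ with probability $2\phi(G_1(g_v))$. Thus for an edge with $t_{uv}=t$, both $D_u$ and $D_v$ are nonzero with probability
$$\beta(t)=4\,\E_F\ip{\phi(G_1)}{T_t\phi(G_1)}.$$
By Lemma~\ref{growth}(a) and (\ref{smooth}), $\beta(\rho)\le C\theta^2$. Hence $\Pr[D_v\ne0]\le\sqrt{\beta(\rho)}\le C\theta$, and also $\beta(1)\le C\theta$. Since $\beta$ is increasing and convex,
\begin{equation}\label{both}
\beta(t)\le C\theta^2+C\theta(t-\rho)_+.
\end{equation}
For regular $F$, (F2) gives $\Pr[D_v\ne0\mid F]\ge c\theta$.

The constant term of a positive edge is $P((1-\theta^2)t)\ge\alpha t+c(t-\rho)^2-C\theta^2$. The constant term of a negative edge exceeds $\alpha(1-t)$ by
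$$S(t)=1-P((1-\theta^2)t)-\alpha(1-t)\ge-\theta^2.$$
The function $S$ is concave. We have $S(\theta)\ge c\theta$ by Lemma~\ref{structure}(a), and $S(1)\ge\Pr[D_v\ne0]\ge c\theta$. So $S\ge c\theta$ on $[\theta,1]$.

The linear and quadratic terms of a bad edge cost at most $C\gamma\theta$. For a small constant $\gamma$, each bad edge therefore earns $\alpha$ times its contribution to the relaxation, plus at least $c\theta$. The quadratic term of a good edge costs at most $\beta(t)$. By (\ref{both}) and completing the square, each good edge earns, apart from its linear term, at least $\alpha$ times its contribution minus $C\theta^2$.

\emph{The linear terms.} Let $v$ have $n_v^+$ good positive and $n_v^-$ good negative edges, and put $\Lambda=\sqrt{d\log^{k_0}d}$. We claim that
\begin{equation}\label{gain}
\E|Y_v|\ge c\theta\,(20n_v^--n_v^+)/\Lambda.
\end{equation}
We may assume $20n_v^--n_v^+\ge1$. Fix a regular $F$, and use the notation of Lemma~\ref{cancel} for the good neighbors. Write $g_v=x$ and $g_u=t_{uv}x+\sigma_u\hat g_u$, where the $\hat g_u$ are jointly independent of $x$. Put $G^{u,x}(z)=G(t_{uv}x+\sigma_uz)$.

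For a good negative neighbor $u$, let
$$\mathcal E_u(x)=\sum_{k=1}^{k_0}\sum_i\big\|\tau_u^k(G_i^{u,x})^{=k}-F_i^{=k}\big\|_2^2.$$
Then $\E_x\mathcal E_u\le C\theta^2$. To see this, note that $F_i^{=l}$ contributes to $\tau_u^k(G_i^{u,x})^{=k}$ a term of Hermite degree $l-k$ in $x$. These terms are orthogonal. For $l=k$ the term is $(1-O(\theta))F_i^{=k}$. For $l>k$ its squared norm is at most $\binom lk\theta^{2(l-k)}\|F_i^{=l}\|_2^2\le(k+1)\theta^2\|F_i^{=l}\|_2^2$.

By Markov's inequality, the average of $\mathcal E_u(x)$ over the good negative neighbors is at most $\tau_0^{2k_0}$, except with probability $C\theta^2$. So with probability at least $c\theta$, this bound holds and $D_v\ne0$. Condition on such values of $x$ and $z_v^\pm$. Then $D_v=\pm(e_1-e_j)/2$ for some $j$. Take $k$ from Lemma~\ref{structure}(b) for this $j$, and put $\psi_u=G_1^{u,x}-G_j^{u,x}$. Averaging over the $z_u^\pm$ turns $\pm2Y_v$ into
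$$Y=\sum_us_{uv}\psi_u(\hat g_u),$$
and does not increase the $L^1$ norm.

The squared norm of $Y^{=k}$ is the left side of Lemma~\ref{cancel} with $b_u=s_{uv}\psi_u^{=k}$. For the negative neighbors, $\tau_u^k\psi_u^{=k}$ is on average within $2\tau_0^k$ of $(F_1-F_j)^{=k}$, whose norm is at least $22\tau_0^k$. For the positive neighbors, $\tau_u\le\tau_0$ and $\|\psi_u\|_2\le1$. Therefore
$$\|Y^{=k}\|_2\ge\tau_0^{k}(20n_v^--n_v^+)/\sqrt d.$$

Let $p=\ln d$. Since $|Y|\le d$, H\"older's inequality and (F1) give
$$\|Y^{=k}\|_2^2=\E[Y\,Y^{=k}]\le\|Y\|_1^{1-1/p}\,d^{1/p}\,p^{k/2}\|Y^{=k}\|_2 .$$
Thus $\|Y\|_1^{1-1/p}\ge c(20n_v^--n_v^+)/\Lambda\ge1/d$. In particular $\|Y\|_1^{1/p}\ge e^{-2}$, and so $\|Y\|_1\ge c(20n_v^--n_v^+)/\Lambda$. Removing the conditioning proves (\ref{gain}).

\emph{Summing up.} The good negative edges and the bad edges together number at least $|E|/10$, and there are at most $|E|$ good positive edges. Sum (\ref{gain}) over $v$ and add the other terms. The expected number of agreements exceeds $\alpha$ times the optimum of the relaxation by at least $(c\theta/\Lambda-C\theta^2)|E|$. Taking $\theta$ to be a small constant multiple of $1/\Lambda$ makes this at least $c|E|/\Lambda^2$.
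\end{proof}

Lemmas~\ref{hard} and~\ref{alg} give our main result.

\begin{theorem}\label{main}
Assume the UGC and $\mathcal{NP}\ne\mathcal{RP}$. Then $\alpha$ is the approximation threshold of weighted \MA, and for an absolute constant $C$ and all large $d$,
$$\alpha+\frac1{d\log^Cd}\;\le\;\alpha_d\;\le\;\alpha+\frac{C\log^2d}d.$$
\end{theorem}
\begin{proof}
The two bounds are the two lemmas. The weighted threshold is at least $\alpha$ by the rounding in Section 2. It is at most $\alpha_d$ for every $d$, so it equals $\alpha$.
\end{proof}

Since $\alpha_d$ is nonincreasing in $d$, inverting these bounds shows how far Theorem~\ref{tan} can be strengthened, by any reduction whatsoever.

\begin{theorem}
Assume the UGC and $\mathcal{NP}\ne\mathcal{RP}$. Let $d(\epsilon)$ be the least $d$ for which the approximation threshold of unweighted \MA{} with maximum degree $d$ is within $\epsilon$ of the weighted threshold. Then for all small $\epsilon>0$,
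$$\frac1{\epsilon\log^C(1/\epsilon)}\;\le\;d(\epsilon)\;\le\;\frac{C\log^2(1/\epsilon)}\epsilon.$$
In particular, no fixed degree bound leaves \MA{} in the hardness class of the weighted problem.
\end{theorem}

\begin{thebibliography}{99}
\small
\bibitem{BBC} N. Bansal, A. Blum and S. Chawla. Correlation clustering. \emph{Machine Learning} 56, 2004.
\bibitem{Buhai} R.-D. Buhai, S. Ghoshal, N. Huang, P. Kothari, E. Lee, K. Makarychev and Y. Makarychev. Optimal algorithms and hardness for Max-Cut in bounded degree graphs. arXiv:2610.27216.
\bibitem{CGW} M. Charikar, V. Guruswami and A. Wirth. Clustering with qualitative information. \emph{J. Comput. Syst. Sci.} 71, 2005.
\bibitem{FKL} U. Feige, M. Karpinski and M. Langberg. Improved approximation of Max-Cut on graphs of bounded degree. \emph{J. Algorithms} 43, 2002.
\bibitem{GM} D. Garc\'ia-Soriano and A. Miyauchi. Hermite brings a laptop: analyzing Frieze--Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453.
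\bibitem{Ghosh} M. Ghosh. Inverse-linear and inverse-square gains over threshold rounding at bounded degree: reasonable Boolean 2-CSPs and beyond. arXiv:2611.32030.
\bibitem{GHLMM} S. Ghoshal, N. Huang, E. Lee, K. Makarychev and Y. Makarychev. Threshold rounding and bounded-degree Boolean MAX 2-CSP. arXiv:2607.11050.
\bibitem{HK} J.-T. Hsieh and P. Kothari. Approximating Max-Cut on bounded degree graphs: tighter analysis of the FKL algorithm. arXiv:2206.09204.
\bibitem{IM} M. Isaksson and E. Mossel. Maximally stable Gaussian partitions with discrete applications. \emph{Israel J. Math.} 189, 2012.
\bibitem{Khot} S. Khot. On the power of unique 2-prover 1-round games. \emph{STOC}, 2002.
\bibitem{KKMO} S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.} 37, 2007.
\bibitem{KO} G. Kindler and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. \emph{CCC}, 2012.
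\bibitem{MV} V. Maz'ya and I. Verbitsky. Capacitary inequalities for fractional integrals, with applications to partial differential equations and Sobolev multipliers. \emph{Ark. Mat.} 33, 1995.
\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 2010.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{OW} R. O'Donnell and Y. Wu. An optimal SDP algorithm for Max-Cut, and equally optimal long code tests. \emph{STOC}, 2008.
\bibitem{OpenAI} OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
\bibitem{Rag} P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? \emph{STOC}, 2008.
\bibitem{Swamy} C. Swamy. Correlation clustering: maximizing agreements via semidefinite programming. \emph{SODA}, 2004.
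\bibitem{Tan} J. Tan. A note on the inapproximability of correlation clustering. arXiv:0704.2092.
\bibitem{Tre} L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. \emph{STOC}, 2001.
\end{thebibliography}

\end{document}
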